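# Coordination in one world vs. coordination in another world

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini, de Jongh and Montagna reduced the coordination of 01-agents to the *sf-coordination* of agents who describe first-order worlds. We ask whether it matters which world is described: when can coordination in one countable world be reduced to coordination in another? Borel reductions order the worlds exactly by Scott complexity, from $d\text{-}\Sigma_2$ upwards. Arbitrary reductions can only collapse a final segment of this order, and ZFC does not decide which one. Adding $\aleph_2$ random, Cohen, or side-by-side Sacks reals to a model of CH leaves exactly $1$, $2$, or $\aleph_1$ degrees of worlds, respectively. The proof shows that the hierarchy generated by abstract rectangles has length 2 in the random model and length 3 in the Cohen model.

## 1 Introduction

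An example will show what is at stake. Two agents, **A**da and **B**runo, share a single background world, the natural numbers with zero and successor. In every round each of them sends the other a clue, which is an atomic or negated atomic formula about some named objects. They win if, from some round on, the clues of each add up to a full description of that world. Two other agents, **C**lara and **D**ario, play the same game, but their world is the natural numbers with their order.

The second game looks harder. **A**da must sooner or later say which numeral each name denotes, and each such duty is visibly discharged in some round. **C**lara must sooner or later stop placing new objects below each given object, and no round shows that she has stopped. Now an interpreter is asked to turn every strategy for the second game into a strategy for the first, so that exactly the same pairs of strategies win. He sees one strategy at a time and is never told who the partner will be. Can he do it?

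We shall see that he cannot do it by a Borel rule. If any rule is allowed, he succeeds under the Continuum Hypothesis. He still succeeds after $\aleph_2$ random reals have been added, but he fails if $\aleph_2$ Cohen reals are added instead.

This kind of translation comes from Agostini, de Jongh and Montagna [AdJM00]. They translated the 01-agents of Montagna and Osherson [MO99] into worlds-based agents, whose worlds are specially chosen expansions of the successor structure. Descriptive set theory was later applied to 01-agents in [CJMSS05]. What the choice of world contributes to first-order coordination does not seem to have been asked.

Our purpose is to compare any two countable worlds in this respect. Section 2 recalls sf-coordination and defines reductions between worlds. Section 3 reviews the two measures of complexity on which the answer rests, together with earlier work on them. Section 4 states and proves the main result.

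## 2 The sf-coordination paradigm

### 2.1 Notation

$N$ is the set of natural numbers. A *world* is a nonempty countable structure for a countable vocabulary $\mathcal L$ with equality. Different worlds may have different vocabularies. The variables are $v_0,v_1,\dots$. We write $\mathcal L_{basic}$ for the set of *literals* (atomic formulas and their negations), and *SEQ* for the set of finite sequences of literals. For a sequence $e$, $e|_n$ is its initial segment of length $n$, and its *$k$-tail* is what remains when the first $k$ entries are deleted.

Countable sets are discrete and products carry the product topology. *The plane* is $N^\omega\times N^\omega$. The boldface Borel classes are written $\Sigma_\alpha$ and $\Pi_\alpha$. A set is $d\text{-}\Sigma_\alpha$ if it is the intersection of a $\Sigma_\alpha$ set and a $\Pi_\alpha$ set. For descriptive set theory we follow [Kec95]. As usual, $\mathfrak c=2^{\aleph_0}$, and $\mathfrak b$ is the least size of a subset of $N^\omega$ that no single function eventually dominates.

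### 2.2 Agents and reductions

A sequence $e\in\mathcal L_{basic}^{\,\omega}$ is an *environment for* $\mathcal A$ if, for some assignment $h$ of the variables *onto* $\mathcal A$,
$$range(e)=\{\beta\in\mathcal L_{basic}\mid \mathcal A\models\beta[h]\}.$$
An environment determines its world up to isomorphism.

A *basic agent* is a function $\Psi:SEQ\to\mathcal L_{basic}$. The space $\Lambda$ of basic agents is homeomorphic to $N^\omega$. The responses of two basic agents to each other are defined by
$$R\langle\Psi,\Phi\rangle_n=\Psi(R\langle\Phi,\Psi\rangle|_n),$$
and they depend continuously on $(\Psi,\Phi)$. A *worlds-based agent* is a pair $\langle\Psi,\mathbf A\rangle$, where $\mathbf A$ is a nonempty class of worlds for $\mathcal L$.

**Definition (1)** [AdJM00] *$\langle\Psi,\mathbf A\rangle$ and $\langle\Phi,\mathbf B\rangle$* sf-coordinate *if there is $k$ such that:*

*(a) the $k$-tail of $R\langle\Psi,\Phi\rangle$ is an environment for a member of $\mathbf A$, and each of its finite initial segments is satisfiable in a member of $\mathbf B$;*

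*(b) the same holds with the two agents interchanged.*

Write $C_{\mathcal A}(\Psi,\Phi)$ if $\langle\Psi,\{\mathcal A\}\rangle$ and $\langle\Phi,\{\mathcal A\}\rangle$ sf-coordinate. This says that for some $k$ the $k$-tails of both responses are environments for $\mathcal A$.

**Definition (2)** *A* reduction *of $\mathcal A$ to $\mathcal B$ is a map $f$, from basic agents in the vocabulary of $\mathcal A$ to basic agents in that of $\mathcal B$, such that for all $\Psi,\Phi$,*
$$C_{\mathcal A}(\Psi,\Phi)\iff C_{\mathcal B}(f(\Psi),f(\Phi)).$$
*We write $\mathcal A\le\mathcal B$ if there is a reduction, and $\mathcal A\le_{Bor}\mathcal B$ if there is a Borel one. The classes of worlds under mutual reducibility $\le$ are the* coordination degrees. *A world is* universal *if every world reduces to it.*

## 3 Scott complexity and rectangles

A *Scott sentence* for $\mathcal A$ is a sentence of $\mathcal L_{\omega_1\omega}$ whose countable models are exactly the copies of $\mathcal A$. Such sentences are classified as $\Sigma_\alpha$ or $\Pi_\alpha$ in the usual way, and a $d\text{-}\Sigma_\alpha$ sentence is a conjunction of one of each. For infinite $\mathcal A$, let $Iso(\mathcal A)$ be the set of its copies in the Polish space of structures with domain $N$.

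The following classification is due to A. Miller [Mil83a] and to Alvir, Greenberg, Harrison-Trainor and Turetsky [AGHT21]. It builds on work of Scott, López-Escobar, Vaught and D. Miller; see [HT22, Theorems 3.5 and 3.10].

**Fact (3)** *Every infinite world $\mathcal A$ has a* Scott complexity *$\Gamma$, which is one of*
$$\Pi_\alpha\ (\alpha\ge1),\qquad \Sigma_\alpha\ (\alpha\ge 3\text{ a successor}),\qquad d\text{-}\Sigma_\alpha\ (\alpha\text{ a successor}),$$
*with $\alpha$ countable. The world $\mathcal A$ has a Scott sentence of form $\Gamma$, and every $\Gamma$ subset of $N^\omega$ is a continuous preimage of $Iso(\mathcal A)$. All the listed classes occur.*

**Definition (4)** *A world is* simple *if it has a $d\text{-}\Sigma_2$ Scott sentence. Let $\Gamma(\mathcal A)$ be $d\text{-}\Sigma_2$ if $\mathcal A$ is simple, and the Scott complexity of $\mathcal A$ otherwise.*

*Example.* Finite worlds have $\Sigma_2$ Scott sentences. The world $\langle N,s,0\rangle$, and its expansions used in [AdJM00], have $\Pi_2$ Scott sentences. All of these are simple.

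On the other hand, $\Gamma(\langle N,<\rangle)=\Pi_3$. A $\Pi_3$ sentence says that a linear order is infinite and that every element has finitely many predecessors. Conversely, for $z\in2^{N\times N}$, order the set $\{(n,0)\mid n\in N\}\cup\{(n,m+1)\mid z(n,m)=1\}$ lexicographically. The result is a copy of $\langle N,<\rangle$ iff every row of $z$ has finitely many 1s, which is a $\Pi_3$-complete condition.

Two properties of these classes will be used.

- **(P1)** For suitable $\alpha,\beta\ge2$, $\Gamma(\mathcal A)$ consists of the sets $S\cap P$ with $S\in\Sigma_\alpha$ and $P\in\Pi_\beta$.
- **(P2)** If $\Gamma(\mathcal A)\not\subseteq\Gamma(\mathcal B)$, then for some $\gamma$, $\Gamma(\mathcal A)$ includes one of $\Sigma_\gamma,\Pi_\gamma$ and $\Gamma(\mathcal B)$ is included in the other.

For (P2), take $\gamma=\alpha$ if $\Gamma(\mathcal B)$ is $\Sigma_\alpha$ or $\Pi_\alpha$, and $\gamma=\alpha+1$ if it is $d\text{-}\Sigma_\alpha$.

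The second measure lets each argument of a relation be replaced by an arbitrary real.

**Definition (5)** *A relation $Q\subseteq X\times Y$ is* abstractly $\Gamma$ *if there are maps $\tau_0:X\to N^\omega$ and $\tau_1:Y\to N^\omega$, and a $\Gamma$ subset $B$ of the plane, such that*
$$Q(x,y)\iff(\tau_0(x),\tau_1(y))\in B.$$
*We call $\tau_0(x)$ and $\tau_1(y)$* tags.

Tags may be taken in any zero-dimensional Polish space, since such a space embeds as a closed subset of $N^\omega$. Countably many tags can be combined into one, so the abstractly $\Sigma_\alpha$ relations are closed under countable unions. The abstractly $\Sigma_1$ relations are the countable unions of rectangles with arbitrary sides. The higher classes are thus the levels of the $\sigma$-algebra generated by such rectangles.

This hierarchy goes back to questions of Ulam. Rao [Rao69] and Kunen [Kun68] showed that under CH the $\sigma$-algebra contains every subset of the plane. The second level suffices, and Kunen obtained the same from Martin's Axiom. He also showed that some subsets are left out after $\aleph_2$ Cohen reals are added. Miller constructed models in which the hierarchy is longer [Mil79], in which some analytic set is left out [Mil81], and in which no level contains all Borel sets [Mil17, 5.10]. We know of no earlier determination of its length in the random or the Cohen model.

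## 4 The main result

The first half of the answer is a theorem of ZFC.

**Proposition (6)** *Let $\mathcal A$ and $\mathcal B$ be worlds.*

*(a) $\mathcal A\le_{Bor}\mathcal B$ iff $\Gamma(\mathcal A)\subseteq\Gamma(\mathcal B)$. In this case there is a continuous reduction.*

*(b) $\mathcal A\le\mathcal B$ iff either $\Gamma(\mathcal A)\subseteq\Gamma(\mathcal B)$ or $\mathcal B$ is universal.*

The second half says which worlds are universal.

**Proposition (7)** *If $\mathfrak b=\mathfrak c$, every world is universal. Moreover, let $V\models\mathrm{CH}$ and let $\kappa=\aleph_n$ with $2\le n<\omega$.*

*(a) After adding $\kappa$ random reals to $V$, every world is universal. There is one coordination degree.*

*(b) After adding $\kappa$ Cohen reals to $V$, a world is universal iff it is not simple. There are exactly two coordination degrees.*

*(c) After adding $\kappa$ Sacks reals to $V$ by a countable support product, no world is universal. The orders $\le$ and $\le_{Bor}$ coincide, and there are $\aleph_1$ coordination degrees.*

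In particular, ZFC does not decide whether $\langle N,<\rangle\le\langle N,s,0\rangle$. The proof also covers agents with different backgrounds, and it gives the length of the rectangle hierarchy.

**Corollary (8)**

*(a) Assume $\mathfrak b=\mathfrak c$, or work in the random or the Cohen extension above. Let $\mathcal B$ be universal, and fix a countable vocabulary. One can assign to every worlds-based agent with countably many worlds a basic agent for $\mathcal B$, so that two agents sf-coordinate iff their images satisfy $C_{\mathcal B}$.*

*(b) The least $\alpha$ such that every Borel subset of the plane is abstractly $\Sigma_\alpha$ is 2 in the random extension and 3 in the Cohen extension. In both cases this level contains all projective subsets of the plane.*

Here is an informal account of the argument.

- A literal $v_i=v_i$ says nothing about the world, but it tells the partner the number $i$. Agents can therefore exchange whole reals without spoiling their descriptions. They can then describe a structure that is a copy of $\mathcal A$ just when those reals stand in a prescribed $\Gamma(\mathcal A)$ relation.
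- An arbitrary reduction may hand each agent one extra real as a tag. The question becomes how far tags can lower the complexity of a relation.
- In a random or Cohen extension, each real is computed from countably many generic reals. To decide a relation between two reals one must also know how their two lists of generics overlap. We colour the lists so that two colours leave only countably many possible overlaps.
- Checking a proposed overlap is a $\Pi_2$ condition. Up to a null set it can be replaced by a $\Sigma_2$ condition that implies it. The analogous step fails for category, and this is why the Cohen model has a second degree.

The proofs of the two propositions come at the end, after a series of lemmas. The first three lemmas turn reductions between worlds into statements about tags.

**Lemma (9)** *$C_{\mathcal A}$ is a $\Gamma(\mathcal A)$ subset of $\Lambda\times\Lambda$.*

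*Proof:* A sequence $e$ is an environment for some world iff:

1. every finite subset of $range(e)$ is satisfiable;
2. for every atomic $\beta$, one of $\beta,\neg\beta$ occurs in $e$;
3. for every term $t$, some literal $t=v_i$ occurs in $e$.

For sufficiency, compactness gives a structure and an assignment satisfying $e$. By 3 the range of the assignment is a substructure, and by 2 the sequence $e$ is an environment for it.

So the environments form a $\Pi_2$ set. On this set the truth of an atomic formula is a clopen condition, and quantifiers become countable unions and intersections over the variables. Hence a $\Sigma_\alpha$ or $\Pi_\alpha$ sentence defines a relatively $\Sigma_\alpha$ or $\Pi_\alpha$ set. Applying this to a Scott sentence shows that the environments for $\mathcal A$ form a $\Gamma(\mathcal A)$ set.

Let $E_k$ be the set of pairs $(\Psi,\Phi)$ for which the $k$-tails of both responses are environments for $\mathcal A$. Write $E_k=S_k\cap P_k$ as in (P1). Let $D_k$ be the set of pairs for which $k$ is least such that each of the two $k$-tails satisfies 1. The sets $D_k$ are pairwise disjoint, and each is a difference of closed sets.

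A pair in $E_j$ lies in $D_k$ for some $k\le j$. If a sequence satisfies 1 and one of its tails is an environment, then it has the same range as that tail. So the pair lies in $E_k$ as well. Therefore
$$C_{\mathcal A}=\bigcup_k(D_k\cap E_k)=\bigcup_k(D_k\cap S_k)\ \cap\ \bigcap_k\big(P_k\cup(\Lambda^2-D_k)\big),$$
which is in $\Gamma(\mathcal A)$ by (P1). ■

**Lemma (10)** *Let $Q$ be a symmetric $\Gamma(\mathcal A)$ relation on $N^\omega$. There is a continuous map $x\mapsto\Psi_x$ such that $Q(x,y)$ iff $C_{\mathcal A}(\Psi_x,\Psi_y)$.*

*Proof:* Call the literals $v_i=v_i$ *idle*. We first find a continuous map $g$ from the plane to $\mathcal L_{basic}^{\,\omega}$ with the following property. Let $e$ arise from $g(x,y)$ by inserting idle literals. If $Q(x,y)$ holds, all sufficiently late tails of $e$ are environments for $\mathcal A$. If it fails, no tail is.

*Case 1:* $\mathcal A$ is not simple. By Fact (3) there is a continuous $M$ with $Q=M^{-1}(Iso(\mathcal A))$. List the atomic formulas as $\beta_0,\beta_1,\dots$, each infinitely often. Let $g(x,y)_n$ be whichever of $\beta_n,\neg\beta_n$ holds in $M(x,y)$ under $v_i\mapsto i$. Every tail of $e$ is then an environment for $M(x,y)$, which gives the property.

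*Case 2:* $\mathcal A$ is simple. Write $Q=S\cap P$ with $S\in\Sigma_2$ and $P\in\Pi_2$. Take continuous maps $a,b$ from the plane to $2^\omega$ such that $(x,y)\in S$ iff $a(x,y)$ has finitely many 1s, and $(x,y)\in P$ iff $b(x,y)$ has infinitely many 1s. Fix an environment $e^*$ for $\mathcal A$ that repeats each of its entries infinitely often. Put
$$g(x,y)_n=\begin{cases}\neg\, v_0=v_0&\text{if }a(x,y)_n=1,\\ \text{the next unused entry of }e^*&\text{if }a(x,y)_n=0\text{ and }b(x,y)_n=1,\\ v_0=v_0&\text{otherwise.}\end{cases}$$
Outside $S$, every tail of $e$ contains a false literal. On $S-P$, only finitely many entries of $e$ are not idle, so some formula $v_0=v_j$ is never decided. On $S\cap P$, every tail beyond the last false literal has the same range as $e^*$.

Now define $\Psi_x$. In round $2n$ it plays $v_{x(n)}=v_{x(n)}$. In round $2n+1$ it reads a sequence $\varrho\in N^{n+1}$ from its partner's moves in the even rounds so far; if one of these moves is not idle, it just plays $v_0=v_0$. Suppose it has so far played $m$ entries of $g$. If $g(x',y')_m$ has the same value for all $x'$ extending $x|_{n+1}$ and all $y'$ extending $\varrho$, it plays that value as the next entry. Otherwise it plays $v_0=v_0$.

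Each value $\Psi_x(\sigma)$ depends on a finite part of $x$, so $x\mapsto\Psi_x$ is continuous. Since $g$ is continuous, $R\langle\Psi_x,\Psi_y\rangle$ is all of $g(x,y)$ with idle literals inserted. The lemma follows from the property of $g$ and the symmetry of $Q$. ■

*Example.* Coordination of 01-agents, that is, eventual agreement of their responses, is a symmetric $\Sigma_2$ relation. So a reduction like that of [AdJM00] can be carried out inside any single world, even a world with one element.

**Lemma (11)**

*(a) A symmetric relation $Q$ on a set $X$ is abstractly $\Gamma(\mathcal B)$ iff there is a map $x\mapsto\Phi_x$ such that $Q(x,y)$ iff $C_{\mathcal B}(\Phi_x,\Phi_y)$.*

*(b) $\mathcal A\le\mathcal B$ iff every $\Gamma(\mathcal A)$ subset of the plane is abstractly $\Gamma(\mathcal B)$.*

*(c) $\mathcal B$ is universal iff every Borel subset of the plane is abstractly $\Gamma(\mathcal B)$.*

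*Proof:* (a) The direction from right to left is Lemma (9). For the other, take $\tau_0,\tau_1,B$ as in Definition (5). Relate $(a_0,a_1)$ to $(b_0,b_1)$ when both $(a_0,b_1)\in B$ and $(b_0,a_1)\in B$. This is a symmetric $\Gamma(\mathcal B)$ relation on a copy of $N^\omega$, and $Q$ is its preimage under $x\mapsto(\tau_0(x),\tau_1(x))$. Apply Lemma (10).

(b) The direction from right to left follows from Lemma (9) and (a). For the other, let $f$ be a reduction and let $U$ be a $\Gamma(\mathcal A)$ subset of the plane. Write $ix$ for $x$ with $i$ prefixed. Apply Lemma (10) to the symmetric $\Gamma(\mathcal A)$ relation $\{(0x,1y),(1y,0x)\mid(x,y)\in U\}$. We get
$$(x,y)\in U\iff C_{\mathcal B}\big(f(\Psi_{0x}),f(\Psi_{1y})\big).\tag{$*$}$$
By Lemma (9), $U$ is abstractly $\Gamma(\mathcal B)$.

(c) By Fact (3), every Borel set is in $\Gamma(\mathcal A)$ for some $\mathcal A$. Apply (b). ■

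We turn to the construction of tags. The first construction combines the bounding argument that goes back to Rothberger [Rot39] with the well-ordering device of [Kun68, Rao69].

**Lemma (12)** *If $\mathfrak b=\mathfrak c$, every analytic subset $Q$ of the plane is abstractly $\Sigma_2$.*

*Proof:* Let $Q$ be the projection of a closed set $F\subseteq(N^\omega)^3$. For $(x,y)\in Q$ choose $w_{xy}$ with $(x,y,w_{xy})\in F$. Well-order $N^\omega$ in type $\mathfrak c$. For each $x$, choose $d_x$ eventually dominating all the $w_{xy}$ and $w_{yx}$ with $y$ not later than $x$. Then
$$Q(x,y)\iff\exists m\,\exists w\ \big[(x,y,w)\in F\ \wedge\ \forall i\ w(i)\le\max\{m,d_x(i),d_y(i)\}\big].$$
For fixed $m$, the rest of the right side is a closed condition on the tags $(x,d_x)$ and $(y,d_y)$, by König's lemma. ■

In the random and Cohen extensions $\mathfrak b=\aleph_1<\mathfrak c$, so other tags are needed. For partial functions $s,t$ from $N$ to the ordinals, define their *pattern* by
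$$pat(s,t)=\{(i,j)\mid s(i)\text{ and }t(j)\text{ are defined and equal}\}.$$
The next lemma is proved by the classical method of stepping up from $\omega_n$ to $\omega_{n+1}$. It is a relative of the constructions of cofinal Kurepa families; see [Tod07].

**Lemma (13)** *For each $n<\omega$, the partial functions from $N$ to $\omega_n$ have a colouring $c$ with at most $\mathfrak c$ colours such that, for any two colours $p$ and $q$, the set*
$$Pat(p,q)=\{pat(s,t)\mid c(s)=p,\ c(t)=q\}$$
*is countable.*

*Proof:* By induction on $n$. For $n=0$ let $c(s)=s$.

Suppose $c$ works for $\omega_n$. For each $\gamma<\omega_{n+1}$ fix an injection $j_\gamma:\gamma+1\to\omega_n$. Let $s$ be a partial function from $N$ to $\omega_{n+1}$. Put $s_\gamma=j_\gamma\circ s$, which is defined at those $i$ with $s(i)\le\gamma$. Let $H(s)$ be the closure of $range(s)\cup\{0\}$ in the order topology. It is a countable compact subset of $\omega_{n+1}$. Define
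$$c'(s)=\{c(s_\gamma)\mid\gamma\in H(s)\}.$$
There are at most $\mathfrak c^{\aleph_0}=\mathfrak c$ such colours.

Given $s$ and $t$, the nonempty compact set $H(s)\cap H(t)$ has a greatest element $\gamma$. Every common value of $s$ and $t$ is at most $\gamma$. Hence
$$pat(s,t)=pat(s_\gamma,t_\gamma)\in\bigcup\{Pat(p,q)\mid p\in c'(s),\ q\in c'(t)\}.$$
This union is countable and depends only on $c'(s)$ and $c'(t)$. ■

From now on $V$ and $\kappa$ are as in Proposition (7), and $r=\langle r_\xi\mid\xi<\kappa\rangle$ is the generic sequence of elements of $2^\omega$. The restriction $\kappa<\aleph_\omega$ is needed only for Lemma (13). Borel sets and functions coded in $V$ are reinterpreted in $V[r]$. Put $Z=(2^\omega)^\omega$, and call an injection $s:N\to\kappa$ belonging to $V$ a *list*.

We use three standard properties of the random and Cohen extensions; see [Kun84].

- **(F1)** Every element of $N^\omega$ in $V[r]$ is $f(r\circ s)$ for a list $s$ and a Borel function $f:Z\to N^\omega$ coded in $V$.
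- **(F2)** The $r_\xi$ are distinct. For every list $s$, the point $r\circ s$ avoids the null (respectively, meagre) Borel subsets of $Z$ coded in $V$.
- **(F3)** For every projective formula $\varphi$ with parameters in $V$, there is a Borel set $B\subseteq Z$ coded in $V$ such that, for *all* lists $s$, $V[r]\models\varphi(r\circ s)$ iff $r\circ s\in B$.

To see (F3), note that the Boolean value of $\varphi(r\circ s)$ is invariant under changing finitely many bits at coordinates outside $range(s)$. By the zero-one law it is therefore given by a Borel condition on $r\circ s$. Permutations of $\kappa$ show that the same condition serves for every list.

**Lemma (14)** *Every projective subset $Q$ of the plane is abstractly $\Sigma_2$ in the random extension, and abstractly $\Sigma_3$ in the Cohen extension.*

*Proof:* A real parameter can be joined to the first argument of $Q$, so we may assume that $Q$ is defined without parameters.

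Work first in $V$. By CH, enumerate the Borel functions from $Z$ to $N^\omega$ as $\langle f_\beta\mid\beta<\omega_1\rangle$. Take a colouring $c$ for $\kappa$ as in Lemma (13), with countable ordinals as colours. For $\alpha<\omega_1$, let $Pat_\alpha$ be the set of patterns of pairs of lists whose colours are at most $\alpha$. It is countable.

The pattern $\pi$ of two lists is a partial bijection of $N$. Put
$$Z_\pi=\{(u,w)\in Z^2\mid u_i=w_j\text{ for all }(i,j)\in\pi\},$$
$$Y_\pi=\{(u,w)\in Z_\pi\mid u_i\ne w_j\text{ for all }(i,j)\notin\pi\}.$$
Identify $Z_\pi$ with $Z$ by enumerating its free coordinates, which are all the $u_i$ and those $w_j$ with $j\notin range(\pi)$. Then $Y_\pi$ is a conull and comeagre $\Pi_2$ subset of $Z_\pi$. If $s,t$ are lists with pattern $\pi$, the point $(r\circ s,r\circ t)$ is identified with $r\circ s'$ for a list $s'$.

So by (F3), for all $\beta,\gamma<\omega_1$ there is a Borel set $B\subseteq Z_\pi$ such that, for all lists $s,t$ with pattern $\pi$,
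$$Q(f_\beta(r\circ s),f_\gamma(r\circ t))\iff(r\circ s,r\circ t)\in B.$$
By (F2) we may change $B$ by a null (respectively, meagre) set. We replace it by a set $F_{\beta\gamma\pi}\subseteq Y_\pi$ coded in $V$, as follows.

- In the random case, $F_{\beta\gamma\pi}$ is a $\Sigma_2$ subset of $B\cap Y_\pi$ of the same measure.
- In the Cohen case, $F_{\beta\gamma\pi}$ is the $\Pi_2$ set $O\cap Y_\pi$, where $O$ is open in $Z_\pi$ and $O\triangle B$ is meagre in $Z_\pi$.

The inclusion $F_{\beta\gamma\pi}\subseteq Y_\pi$ persists in $V[r]$ by absoluteness. Since the $r_\xi$ are distinct, $(r\circ s,r\circ t)\in Y_\pi$ iff $pat(s,t)=\pi$. Thus for *all* lists $s,t$,
$$(r\circ s,r\circ t)\in F_{\beta\gamma\pi}\iff pat(s,t)=\pi\ \text{ and }\ Q(f_\beta(r\circ s),f_\gamma(r\circ t)).\tag{$**$}$$

Now work in $V[r]$. Choose distinct $z_\beta\in N^\omega$ for $\beta<\omega_1$, and put
$$G_\alpha=\bigcup\big\{\{(z_\beta,z_\gamma)\}\times F_{\beta\gamma\pi}\ \big|\ \beta,\gamma\le\alpha,\ \pi\in Pat_\alpha\big\}.$$
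This is a countable union, so $G_\alpha$ is $\Sigma_2$ in the random case and $\Sigma_3$ in the Cohen case. Fix a set $W$ universal for that class, and reals $a_\alpha$ such that $G_\alpha$ is the section $W_{a_\alpha}$.

For each $x$ choose, by (F1), a representation $x=f_\beta(r\circ s)$. Put $\alpha=\max\{\beta,c(s)\}$, and give $x$ the tag $(z_\beta,\ r\circ s,\ a_\alpha)$. If $y$ has the tag $(z_\gamma,\ r\circ t,\ a_{\alpha'})$, then
$$Q(x,y)\iff(z_\beta,z_\gamma,r\circ s,r\circ t)\in W_{a_\alpha}\cup W_{a_{\alpha'}}.$$
Indeed, the right side implies the left by $(**)$. The left side implies the right by $(**)$ and the fact that $pat(s,t)\in Pat_{\max\{\alpha,\alpha'\}}$. The right side is a $\Sigma_2$ (respectively, $\Sigma_3$) condition on the two tags. ■

Next come the limits on what tags can do. Call a topology on a nonempty set *Luzin* if it has a countable base, its nonempty open sets are uncountable, and its nowhere dense sets are countable. In such a topology every uncountable closed set has nonempty interior, and every dense $G_\delta$ set is co-countable. The following is a version of Miller's observation that large sets in the Cohen model contain continuous images of Luzin sets [Mil83b].

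**Lemma (15)** *In the Cohen extension, for every sequence $\langle y_\eta\mid\eta<\omega_2\rangle$ in $N^\omega$, there are a set $I\subseteq\omega_2$ and a Luzin topology on $I$ in which $\eta\mapsto y_\eta$ is continuous.*

*Proof:* Fix a name for the sequence. In $V$, choose countable sets $T_\eta\subseteq\kappa$ such that $y_\eta$ is forced to be a given Borel function of $r|T_\eta$. We may assume that $T_\eta$ includes the interval $[\omega\eta,\omega\eta+\omega)$.

By CH and the $\Delta$-system lemma, $\aleph_2$ of these sets form a $\Delta$-system with some root $T$. For all but countably many of them $T_\eta-T$ is infinite, and we enumerate it by a list $s_\eta$. By CH again, there are a set $I_0\in V$ of $\aleph_2$ such indices and a single Borel function $f$ with
$$y_\eta=f(r|T,\ r\circ s_\eta)\qquad(\eta\in I_0).$$

Put $u_\eta=r\circ s_\eta$. The lists $s_\eta$ have disjoint ranges. So, by genericity, every nonempty open subset of $Z$ contains uncountably many $u_\eta$. A meagre subset of $Z$ is covered by a meagre Borel set coded in $V[r|T']$, for some countable $T'\in V$. The point $u_\eta$ is Cohen over that model unless $range(s_\eta)$ meets $T'$. Hence a meagre set contains only countably many $u_\eta$.

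The Borel function $f(r|T,\cdot)$ is continuous on a comeagre set $H$. Let $I=\{\eta\in I_0\mid u_\eta\in H\}$, with the topology of the subspace $\{u_\eta\mid\eta\in I\}$ of $Z$. ■

**Lemma (16)** *In the Cohen extension, the Borel relation between $d\in Z$ and $(a,b)\in2^\omega\times2^\omega$ given by*
$$a\notin range(d)\quad\text{or}\quad b\in range(d)$$
*is not abstractly $d\text{-}\Sigma_2$.*

*Proof:* Suppose it is. For $\xi,\eta<\omega_2$ let $\tau(\xi,\eta)$ be the tag of $(r_\xi,r_\eta)$. Given a nonempty countable $D\subseteq\omega_2$, let $d$ enumerate $\{r_\xi\mid\xi\in D\}$, and take sections at the tag of $d$. This gives closed sets $S_m\subseteq N^\omega$ and a $\Pi_2$ set $P\subseteq N^\omega$ such that
$$\tau(\xi,\eta)\in P\cap\bigcup_mS_m\iff\xi\notin D\ \text{ or }\ \eta\in D.\tag{$\dagger$}$$
We shall find a set $D$ for which this is impossible.

For each $\xi$, apply Lemma (15) to $\langle\tau(\xi,\eta)\mid\eta<\omega_2\rangle$. We obtain a Luzin space $I_\xi$. Fix a base $\langle O_{\xi p}\mid p\in N\rangle$ of nonempty sets for it, and a countable dense subset $J_\xi$. Let $z_\xi$ be the characteristic function of
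$$\{(p,\sigma)\in N\times N^{<\omega}\mid\tau(\xi,\eta)\text{ extends }\sigma\text{ for some }\eta\in O_{\xi p}\}.$$
Apply Lemma (15) once more, now to $\langle z_\xi\mid\xi<\omega_2\rangle$. We obtain a Luzin space $I$ with a countable dense subset $J$. Put
$$D=J\cup\bigcup_{\xi\in J}J_\xi,$$
and take $S_m$ and $P$ as in $(\dagger)$. For $m,p\in N$ let
$$K_{mp}=\{\xi\in I\mid\tau(\xi,\eta)\in S_m\text{ for all }\eta\in O_{\xi p}\}.$$
Since $S_m$ is closed, $\xi\in K_{mp}$ iff $z_\xi(p,\sigma)=0$ for every $\sigma$ that has no extension in $S_m$. So $K_{mp}$ is closed in $I$.

Let $\xi\in I-D$. By $(\dagger)$, the closed sets $\{\eta\in I_\xi\mid\tau(\xi,\eta)\in S_m\}$ cover $I_\xi$. One of them is uncountable and hence includes some $O_{\xi p}$. Thus the sets $K_{mp}$ cover $I-D$. One of them is uncountable, so it has nonempty interior and contains a point $\xi\in J$.

Fix these $m$, $p$ and $\xi$. The $G_\delta$ set $\{\eta\in I_\xi\mid\tau(\xi,\eta)\in P\}$ includes $J_\xi$ by $(\dagger)$, so it is co-countable in $I_\xi$. As $O_{\xi p}$ is uncountable, there is $\eta\in O_{\xi p}-D$ with $\tau(\xi,\eta)\in P$. Also $\tau(\xi,\eta)\in S_m$, because $\xi\in K_{mp}$. But $\xi\in D$ and $\eta\notin D$, contrary to $(\dagger)$. ■

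The consistency of the conclusion of the last lemma is due to Miller [Mil17, 5.10]. We show that it holds in the Sacks extension.

A condition of the product is a *cube* $q=\prod_{\xi\in T}q(\xi)$, where $T\subseteq\kappa$ is countable and each $q(\xi)\subseteq2^\omega$ is a nonempty perfect set. We use the following known facts.

- **(S1)** The product preserves $\omega_1$ and, under CH, has the $\aleph_2$-chain condition. By fusion, for any name of an element of $N^\omega$, densely many cubes $q$ force it to equal $f(r|T)$ for a continuous $f:q\to N^\omega$ coded in $V$. See [Bau85].
- **(S2)** A nonmeagre Borel subset of a cube includes a cube on the same coordinates [CP04, §1.1].
- **(S3)** (Montgomery) If $X,Y$ are Polish and $E\subseteq X\times Y$ is $\Sigma_\alpha$, then $\{x\mid E_x\text{ is nonmeagre}\}$ is $\Sigma_\alpha$ [Kec95, 22.22].

**Lemma (17)** *In the Sacks extension, for every $\alpha$ with $3\le\alpha<\omega_1$, some $\Pi_\alpha$ subset of the plane is not abstractly $\Sigma_\alpha$.*

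*Proof:* Fix a universal $\Sigma_\alpha$ subset $W$ of the plane, coded in $V$. Suppose that in the extension a universal $\Pi_\alpha$ set is abstractly $\Sigma_\alpha$. Then some condition $p$ forces that $\tau:2^\omega\to N^\omega$ is a map for which every $\Pi_\alpha$ set $B\subseteq2^\omega$ has the form $\tau^{-1}(W_a)$.

For each of the $\aleph_1$ many $\Pi_\alpha$ sets $B\subseteq 2^\omega$ coded in $V$, choose a name $\dot a_B$ for such an $a$. By the chain condition, we may assume that $p$ and all these names belong to the product over a set $K\subseteq\kappa$ of size $\aleph_1$. Pick $\delta\in\kappa-K$.

Extend $p$ to a cube $q$, with $\delta$ among its coordinates, on which $\tau(r_\delta)$ is given by a continuous function $f$. Choose in $V$ a set $B\subseteq q(\delta)$ that is $\Pi_\alpha$ but not $\Sigma_\alpha$. Now extend $q$ *on coordinates in $K$ only*, so that $\dot a_B$ is given by a continuous function $g$ of these coordinates.

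The resulting condition has the form $q(\delta)\times Y$, where $Y$ is a cube on other coordinates. Regard $f$ as a function on $q(\delta)\times Y$ and $g$ as a function on $Y$. The set
$$E=\{(x,y)\in q(\delta)\times Y\mid f(x,y)\in W_{g(y)}\}$$
is $\Sigma_\alpha$. The condition forces that the generic point avoids the Borel set $M=E\triangle(B\times Y)$. By absoluteness, a cube included in $M$ would force the opposite. So $M$ includes no cube.

Argue in $V$. By (S3), the set of $x\in q(\delta)$ for which $M_x$ is nonmeagre in $Y$ is Borel. If it were uncountable, it would have a nonempty perfect subset $X$. By the Kuratowski–Ulam theorem $M$ would then be nonmeagre in $X\times Y$, contrary to (S2).

Hence, for all but countably many $x\in q(\delta)$, we have $x\in B$ iff $E_x$ is nonmeagre. By (S3), $B$ differs from a $\Sigma_\alpha$ set by a countable set. Since $\alpha\ge3$, $B$ is $\Sigma_\alpha$, a contradiction. ■

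*Proof of Proposition (6):* If $\Gamma(\mathcal A)\subseteq\Gamma(\mathcal B)$, Lemmas (9) and (10) give a continuous reduction. If $\mathcal B$ is universal, $\mathcal A\le\mathcal B$ by definition. For the two converses, assume that $\Gamma(\mathcal A)\not\subseteq\Gamma(\mathcal B)$ and that $f$ reduces $\mathcal A$ to $\mathcal B$. Take $\gamma$ as in (P2).

(a) We show that $f$ is not Borel, by the argument with sections that Rao [Rao70] and Mansfield [Man70] used for measurable rectangles. Suppose it is Borel, and apply $(*)$ to a set $U$ universal for $\Gamma(\mathcal A)$. The Borel map $y\mapsto f(\Psi_{1y})$ is continuous on some Cantor set $X\subseteq N^\omega$. By $(*)$ and Lemma (9), every set $U_x\cap X$ is in $\Gamma(\mathcal B)$. So every $\Gamma(\mathcal A)$ subset of $X$ is in $\Gamma(\mathcal B)$. By (P2), the classes $\Sigma_\gamma$ and $\Pi_\gamma$ coincide on a Cantor set, which is false.

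(b) By Lemma (11)b, every abstractly $\Gamma(\mathcal A)$ relation is abstractly $\Gamma(\mathcal B)$. Consider the abstractly $\Sigma_\gamma$ and the abstractly $\Pi_\gamma$ subsets of the plane. By (P2), one of these families is included in the abstractly $\Gamma(\mathcal B)$ sets, which are included in the other. Taking complements shows that the three families are equal. This common family contains the open sets and is closed under complements and countable unions. It therefore contains all Borel sets, and $\mathcal B$ is universal by Lemma (11)c. ■

*Proof of Proposition (7):* We use Lemma (11)c throughout. Every class $\Gamma(\mathcal B)$ includes $\Sigma_2$. So every world is universal under $\mathfrak b=\mathfrak c$ by Lemma (12), and in the random extension by Lemma (14).

In the Cohen extension, apply Lemma (14) to a Borel set and to its complement. The set is then both abstractly $\Sigma_3$ and abstractly $\Pi_3$. If $\mathcal B$ is not simple, $\Gamma(\mathcal B)$ includes $\Sigma_3$ or $\Pi_3$, so $\mathcal B$ is universal. The simple worlds reduce to one another by Proposition (6)a, and they are not universal by Lemma (16). This gives exactly two degrees.

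In the Sacks extension no world is universal, by Lemma (17). By Proposition (6), $\mathcal A\le\mathcal B$ iff $\mathcal A\le_{Bor}\mathcal B$ iff $\Gamma(\mathcal A)\subseteq\Gamma(\mathcal B)$. By Fact (3) there are $\aleph_1$ classes $\Gamma(\mathcal A)$. ■

*Proof of Corollary (8):* (a) Code $\langle\Psi,\mathbf A\rangle$ by $\Psi$ together with a sequence of environments $e^0,e^1,\dots$ describing exactly the members of $\mathbf A$. A finite set of literals is satisfiable in the world of $e^i$ iff some substitution of variables for variables carries it into $range(e^i)$. This is an open condition. The statement that $e$ is an environment for the world of $e^i$ is analytic, since an assignment onto that world can be coded by a map from variables to variables.

So sf-coordination is a symmetric analytic relation on codes. It is abstractly $\Gamma(\mathcal B)$ by Lemma (12) or Lemma (14), the latter applied also to its complement in the Cohen case. Lemma (11)a gives the required assignment.

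(b) The upper bounds are Lemma (14). The first level never suffices, since the diagonal is not a countable union of rectangles. In the Cohen extension the second level does not suffice, by Lemma (16). ■
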